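# When Gradient-based Policy Iteration Finds an Optimal HVAC Policy: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Hu and Spanos state that their gradient-based policy iteration (GBPI) converges to an optimal policy of a finite-horizon Markov decision process (MDP) from any feasible initial policy. That statement is false, so we prove a corrected one. *First*, we give an instance of their HVAC model in which GBPI, with exact gradients and the uniform initial policy, has a suboptimal limit. *Second*, for exact gradients we prove that GBPI converges whenever its iterates remain nonnegative. The limit is optimal if and only if some optimal policy uses only actions that never get probability zero, at states whose visit probabilities have a divergent sum over the iterations. The proof needs only backward induction, monotone sequences and telescoping, and it allows several optimal policies. *Third*, we extend both conclusions to gradient errors $\varepsilon_k$ with $\sum_k(k+1)\varepsilon_k\le 1/2$.**

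***Index Terms*—HVAC systems, Markov decision process (MDP), policy gradient, policy convergence, exploration.**

## NOMENCLATURE

Notations:

| Symbol | Meaning |
|---|---|
| $\mathcal S_t,\ \mathcal A(s)$ | States at stage $t$; feasible actions at state $s$ |
| $r,\ p,\ \nu$ | Stage cost; transition probability; start distribution |
| $\theta,\ \sigma$ | Table of action weights; policy obtained by normalizing its rows |
| $\pi^\sigma(s)$ | Probability of visiting $s$ under $\sigma$ |
| $V^\sigma,\ Q^\sigma,\ J(\sigma)$ | State value; action value; expected total cost |
| $k$ | Iteration index |

Acronyms:

| Acronym | Meaning |
|---|---|
| HVAC | Heating, ventilation and air-conditioning |
| MDP | Markov decision process |
| GBPI | Gradient-based policy iteration |
| PMV | Predicted mean vote |

## I. INTRODUCTION

An HVAC controller that is learned off-line is cheap to operate, but its quality depends on where the learning ends. Yang, Hu and Spanos [1] learn such a controller by GBPI. Their Theorem 1 asserts that, with a particular step-size and sufficiently accurate gradients, every feasible initial policy leads to an optimal one.

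This assertion fails even with exact gradients, so it has no proof at its stated strength. This paper determines when it holds, by an elementary argument.

### A. Literature

The available results concern *i)* convergence of the values and *ii)* convergence of the policies. When several actions are optimal, the first does not imply the second.

For the values, global guarantees for policy gradient methods usually assume that all states are covered [2], [3]. Hu, Yu and Xia [4] treat projected gradients over a finite horizon under such an assumption. Laroche and Tachet des Combes [5] replace coverage by divergence of the cumulative update weight at each state, for the direct and softmax parameterizations. Two studied updates are especially close to GBPI:

- The Hadamard update agrees with GBPI to first order in the step. Liu, Chen and Wei [6] prove linear convergence of its values in discounted MDPs with a fully supported start distribution.
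- Gurucharan *et al.* [7] use the same linear multiplicative form without the visit probability. They prove descent and the optimality of a limit policy. For the existence of the limit they invoke Zangwill's theorem, which in general controls only accumulation points.

For the policies, the closest result we know is that of Li and Wei [8] on policy mirror descent in discounted MDPs. They start from a global rate, derive local rates, deduce that the value errors are summable, and finish with a Bregman divergence argument.

GBPI is also a discrete replicator dynamic. In extensive-form games, replicator dynamics are known to permit outcomes other than the backward induction outcome, because selection fades at nodes that cease to be reached [9], [10]. Our counterexample is a single-controller version of this effect.

### B. Contributions

*First*, we refute [1, Theorem 1] within the HVAC model and locate the error in its proof. *Second*, for exact gradients and nonnegative iterates, we prove that the policies converge and characterize when the limit is optimal. *Third*, we cover sufficiently small, decaying gradient errors.

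The main proof has three steps and cites no result. It uses no performance difference formula, smoothness bound, gradient domination, convergence rate or Bregman divergence. Unlike [6] and [8], it relies on the finite horizon and gives no explicit rate.

Steps 1 and 3 adapt known ideas. The variance identity in Step 1 appears in [1] and [7]. Combining monotone values with the growth of a strictly better action follows [2], [5] and [7], and the divergent-sum condition comes from [5].

Step 2 is the part we believe to be new. As in [8], it passes through summable value errors. However, it weights them by visit probabilities and obtains their summability directly from the update. This removes the need for rates and for coverage.

Section II states the problem, and Section III gives the method and the theorems. Section IV contains the counterexamples, and Section V concludes. The theorems are proved in the appendices.

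## II. THE PROBLEM

### A. HVAC System

In [1], a fresh air unit (FAU) and a fan coil unit (FCU) cool one room. The controller observes temperatures, humidities and occupancy, and it selects flow rates and set-points. It minimizes the expected electricity cost while keeping the PMV comfort index within given limits. After discretization, [1] treats this as a finite MDP. Our theorems apply to any MDP of the following form.

### B. MDP

*1) System State:* The sets $\mathcal S_0,\dots,\mathcal S_T$ are finite. Each state includes its stage, so these sets are disjoint. States in $\mathcal S_T$ are terminal.

*2) Decision Variables and Constraints:* Each nonterminal state $s$ has a finite nonempty set $\mathcal A(s)$ of feasible actions. Actions that violate the constraints, or that can lead to a state with no feasible action, are removed beforehand. A policy $\sigma$ assigns to each nonterminal $s$ a probability vector $\sigma(s,\cdot)$ on $\mathcal A(s)$.

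*3) System Dynamics:* Action $a$ at $s\in\mathcal S_t$ costs $r(s,a)$ and leads to $s'\in\mathcal S_{t+1}$ with probability $p(s'|s,a)$. The first state is drawn from a distribution $\nu$ on the nonterminal states. In [1], $\nu$ is the point mass at the initial state $S_0$. The visit probabilities satisfy

$$\pi^\sigma(s')=\nu(s')+\sum_{s,a}\pi^\sigma(s)\,\sigma(s,a)\,p(s'|s,a). \tag{1}$$

*4) Optimization Problem:* Set $V^\sigma=0$ on $\mathcal S_T$, and elsewhere

$$Q^\sigma(s,a)=r(s,a)+\sum_{s'}p(s'|s,a)V^\sigma(s'),\qquad V^\sigma(s)=\sum_a\sigma(s,a)Q^\sigma(s,a). \tag{2}$$

A policy is *optimal* if it minimizes $J(\sigma)=\sum_s\nu(s)V^\sigma(s)$. The quantities $\pi^\sigma,V^\sigma,Q^\sigma$ are polynomials in $\sigma$, so they are continuous and bounded on the compact set of policies.

## III. GRADIENT-BASED POLICY ITERATION

*Notations:* GBPI stores a table $\theta\ge0$ with row sums $Z(s)=\sum_a\theta(s,a)>0$. The table represents the policy $\sigma(s,a)=\theta(s,a)/Z(s)$. We write $\pi^k,V^k,Q^k$ for the quantities of the $k$th policy $\sigma^k$.

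A path meets $s$ at most once. Hence $J$ equals $\pi^\sigma(s)\sum_b\sigma(s,b)Q^\sigma(s,b)$ plus terms independent of row $s$, and neither $\pi^\sigma(s)$ nor $Q^\sigma(s,\cdot)$ depends on that row. The quotient rule gives the performance gradient of [1]:

$$g(s,a):=\frac{\partial J}{\partial\theta(s,a)}=\frac{\pi^\sigma(s)}{Z(s)}\big(Q^\sigma(s,a)-V^\sigma(s)\big). \tag{3}$$

The step-size prescribed in [1] for entry $(s,a)$ is $\sigma^k(s,a)$. As convergence concerns the infinite sequence, we omit the stopping test.

> **Algorithm 1** GBPI [1]
>
> 1. Choose a policy $\sigma^0$ and set $\theta^0=\sigma^0$.
> 2. For $k=0,1,\dots$, obtain an estimate $\hat g^k$ of the gradient $g^k$ at $\theta^k$, and set $\theta^{k+1}(s,a)=\theta^k(s,a)-\sigma^k(s,a)\,\hat g^k(s,a)$.

By (2), $\sum_a\sigma^k(s,a)g^k(s,a)=0$. With exact gradients the row sums therefore stay equal to one, and the update is

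$$\sigma^{k+1}(s,a)=\sigma^k(s,a)\Big[1+\pi^k(s)\big(V^k(s)-Q^k(s,a)\big)\Big]. \tag{4}$$

We call a run *well defined* if all its tables are nonnegative with positive row sums, so that they represent policies. A policy $\mu$ *uses* the pair $(s,a)$ if $\pi^\mu(s)\mu(s,a)>0$. A pair is *live* in a run if

$$\sigma^k(s,a)>0\ \text{ for all }k,\qquad\text{and}\qquad\sum_{k}\pi^k(s)=\infty .$$

**Theorem 1.** *Consider a well-defined run of GBPI with exact gradients, from any initial policy.*

*(i) The policies $\sigma^k$ converge to a policy $\bar\sigma$, and $J(\sigma^k)$ is nonincreasing.*

*(ii) The limit $\bar\sigma$ is optimal if and only if some optimal policy uses only live pairs.*

The proof is in **Appendix A**. Because the condition in (ii) is necessary, the theorem gives the conclusion claimed in [1] for every such run in which that conclusion is true. The condition refers to the run itself. The following sufficient conditions refer only to the MDP and the initial policy.

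**Corollary 1.** *Let the gradients be exact, and suppose that*

*(a) all stage costs lie in an interval of length less than $1/T$;*

*(b) $\sigma^0$ gives positive probability to every feasible action;*

*(c) for some optimal policy $\mu$, each nonterminal state that $\mu$ visits with positive probability is visited with positive probability by every policy.*

*Then the run is well defined and converges to an optimal policy. If $\nu$ is positive on all nonterminal states, then (c) holds automatically and the limit is optimal from every starting state.*

*Proof.* By (a), $|V^\sigma(s)-Q^\sigma(s,a)|<1$, so every bracket in (4) is positive. With (b), all iterates are positive. For each state in (c), compactness gives $\min_\sigma\pi^\sigma(s)>0$. Thus $\mu$ uses only live pairs, and Theorem 1 applies.

If $\nu$ is positive on all nonterminal states, then $\pi^\sigma\ge\nu$ gives (c) and makes every pair live. Inequality (9) in Appendix A then holds for every policy $\mu$ at every nonterminal state. ∎

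The next theorem gives a precise meaning to the accuracy requirement in [1].

**Theorem 2.** *Suppose that $|\hat g^k(s,a)-g^k(s,a)|\le\varepsilon_k$ for all $k,s,a$, where $\sum_{k\ge0}(k+1)\varepsilon_k\le 1/2$. In every well-defined run the policies converge, and the limit is optimal if and only if some optimal policy uses only live pairs. Corollary 1 also holds, with $1/(4T)$ in place of $1/T$.*

The proof is in **Appendix B**.

**Remark 1.** Three changes to the set-up recover the intended guarantee for every instance and every feasible initial policy, provided the gradients are as accurate as Theorem 2 requires:

1. Average the initial policy with the uniform one.
2. Scale the costs into an interval of length less than $1/(4T)$.
3. Start the simulated paths from a distribution that is positive on all nonterminal states. This is the restart device of Kakade and Langford [11].

The step-size formula is unchanged, and the limit is optimal from the original state $S_0$.

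## IV. CASE STUDIES

The three cases below use exact gradients. They show that none of the conditions (a)–(c) can simply be dropped.

### A. Large Costs

Take one stage and two actions with costs $0$ and $4$. From the uniform policy, (4) produces the weights $(3/2,-1/2)$, which do not form a policy.

### B. Deterministic Initial Policies

If $\sigma(s,a)=1$, then $V^\sigma(s)=Q^\sigma(s,a)$. Every deterministic policy is therefore a fixed point of (4), whether or not it is optimal.

### C. Unnecessary Pre-cooling

The third failure occurs with the uniform initialization used in [1], and with arbitrarily small costs.

Consider an empty, perfectly insulated room with constant humidity and the FAU shut. The FCU has set-point $16^\circ$C and is either *off* or *on*. In the heat balance [1, Eq. (2)], *off* leaves the temperature unchanged. Choose the flow rate so that *on* moves the temperature one fifth of the way to the set-point.

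The room starts at $26^\circ$C ("warm"). One use of the FCU brings it to $24^\circ$C ("cool"), and a second would bring it to $22.4^\circ$C. Choose PMV limits that admit the first two temperatures and exclude the third. Both actions are then feasible in the warm room, and only *off* is feasible in the cool room.

Fix $c\in(0,1)$. Choose the prices so that *on* costs $c/16$ at stage $0$ and $c$ at stages $1,2,3$. The action *off* is free. A last stage with price zero makes the comfort constraint apply to the outcome of stage $3$ and has no other effect. Never switching on is optimal, with cost $0$.

**Proposition 1.** *In this instance, exact-gradient GBPI started from the uniform policy on the feasible actions is well defined. Its costs satisfy $J(\sigma^k)\ge c/16$ for all $k$, and $J(\sigma^k)\to c/16$.*

*Proof.* All values lie in $[0,c]$, so the brackets in (4) are positive. Let $x,y_1,y_2,y_3$ be the probabilities of *off* in the warm room at stages $0,1,2,3$. Then

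$$J=\frac{c}{16}+cx\Big(\frac{15}{16}-y_1y_2y_3\Big). \tag{5}$$

At a state with action probabilities $(z,1-z)$, update (4) reads $z^+=z-z(1-z)\,\partial J/\partial z$. The three $y_t$ therefore keep a common value $y$, and

$$x^+=x-cx(1-x)\Big(\frac{15}{16}-y^3\Big),\qquad y^+=y+cx\,y^3(1-y).$$

We claim that $x\le\frac12$ and $y+\frac x2\le\frac34$ at every iteration. Both hold at the start, where $x=y=\frac12$. Whenever they hold, we have $1-x\ge\frac12$ and $\frac{15}{16}-y^3\ge\frac{33}{64}>\frac12$. Also, $y^3(1-y)\le\frac{27}{256}<\frac18$. Hence

$$x^+\le x-\frac{cx}{4},\qquad y^+\le y+\frac{cx}{8},$$

which preserves both inequalities. Thus $x\to0$ geometrically while $y\le\frac34$, and (5) gives the result. ∎

GBPI thus learns to pre-cool at stage $0$ in order to avoid its own expensive mistakes later. The later warm states then have summable visit probabilities, so those mistakes are never fully corrected.

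**Remark 2.** By (5), this limit is a local minimum that is not global. The proof in [1] excludes such points by comparing its Eqs. (34) and (36), but both omit the state distribution from the performance difference formula. The omitted factors differ. One belongs to a small perturbation of the limit, and the other to the optimal policy. In our example, the first tends to zero on the later warm states while the second equals one.

That proof also infers convergence of the policies from monotonicity of the cost alone. Step 2 of Appendix A supplies the missing argument.

## V. CONCLUSION

GBPI need not find an optimal policy, even with exact gradients and a uniform start. Every well-defined run with exact gradients, or with errors as in Theorem 2, does converge. Its limit is optimal exactly when some optimal policy uses only live pairs. Positive initialization, scaled costs and random restarts ensure this. Our results do not cover a fixed number of sample paths per iteration, for which the gradient errors need not decay.

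## APPENDIX A
## PROOF OF THEOREM 1

*Step 1: The values decrease.* Multiply (4) by $Q^k(s,a)-V^k(s)$ and sum over $a$. By (2),

$$\sum_a\sigma^{k+1}(s,a)Q^k(s,a)-V^k(s)=-\pi^k(s)\sum_a\sigma^k(s,a)\big(Q^k(s,a)-V^k(s)\big)^2\le0. \tag{6}$$

If $V^{k+1}\le V^k$ on $\mathcal S_{t+1}$, then $Q^{k+1}\le Q^k$ at stage $t$. Since $\sigma^{k+1}\ge0$, (6) then gives $V^{k+1}\le V^k$ on $\mathcal S_t$. By backward induction, the bounded sequences $V^k$ and $Q^k$ are nonincreasing, and so is $J(\sigma^k)$. Their limits satisfy $\bar Q(s,a)=r(s,a)+\sum_{s'}p(s'|s,a)\bar V(s')$.

*Step 2: The policies converge.* Let $e^k=V^k-\bar V\ge0$. We prove by backward induction that

$$\sum_k\pi^k(s)\,e^k(s)<\infty, \tag{7}$$

and obtain the convergence of $\sigma^k(s,\cdot)$ along the way. At terminal states $e^k=0$. Assume (7) on $\mathcal S_{t+1}$, fix $s\in\mathcal S_t$ and $a\in\mathcal A(s)$, and put $m_k=\pi^k(s)\sigma^k(s,a)$. Split the update as

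$$\sigma^{k+1}(s,a)-\sigma^k(s,a)=\underbrace{m_k\big(V^k(s)-\bar Q(s,a)\big)}_{u_k}-\underbrace{m_k\big(Q^k(s,a)-\bar Q(s,a)\big)}_{w_k}. \tag{8}$$

By (1), $m_k\,p(s'|s,a)\le\pi^k(s')$. Therefore

$$0\le w_k=\sum_{s'}m_k\,p(s'|s,a)\,e^k(s')\le\sum_{s'\in\mathcal S_{t+1}}\pi^k(s')\,e^k(s'),$$

so $\sum_k w_k<\infty$. The left side of (8) telescopes, so the partial sums of $u_k$ are bounded. Since $V^k(s)$ is monotone, $u_k$ is eventually nonnegative or eventually nonpositive. Hence $\sum_k|u_k|<\infty$, and $\sigma^k(s,a)$ converges.

For large $k$ we have $e^k(s)\le|V^k(s)-\bar Q(s,a)|$. Indeed, the two sides are equal if $\bar Q(s,a)=\bar V(s)$. Otherwise the left side tends to zero and the right side to a positive number. Thus $\sum_k m_ke^k(s)<\infty$, and summing over $a$ gives (7) at $s$.

This proves (i). By continuity, $\bar V=V^{\bar\sigma}$.

*Step 3: The limit.* Every live pair satisfies $\bar V(s)\le\bar Q(s,a)$. If not, there are $\delta>0$ and $K$ with $V^k(s)-Q^k(s,a)\ge\delta$ for all $k\ge K$. Then (4) gives

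$$1\ge\sigma^n(s,a)\ge\sigma^K(s,a)\Big(1+\delta\sum_{k=K}^{n-1}\pi^k(s)\Big)\longrightarrow\infty,$$

a contradiction.

Now let $\mu$ be any policy that uses only live pairs. By (1), every possible successor of a pair used by $\mu$ is visited by $\mu$. Backward induction over the states with $\pi^\mu(s)>0$ therefore gives

$$\bar V(s)\le\sum_a\mu(s,a)\bar Q(s,a)\le\sum_a\mu(s,a)Q^\mu(s,a)=V^\mu(s). \tag{9}$$

Averaging over $\nu$ yields $J(\bar\sigma)\le J(\mu)$. If $\mu$ is optimal, so is $\bar\sigma$.

Conversely, if $\bar\sigma$ uses $(s,a)$, then $\pi^k(s)$ and $\sigma^k(s,a)$ have positive limits. A zero entry stays zero under (4), so the pair is live. If $\bar\sigma$ is optimal, it is thus itself the required policy. This proves (ii). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Fix a state and suppress it in the notation. Let $Z_k$ be the row sum of $\theta^k$, and put $\zeta^k=\hat g^k-g^k$ and $\bar\zeta^k=\sum_a\sigma^k(a)\zeta^k(a)$. Then $Z_{k+1}=Z_k-\bar\zeta^k$, so

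$$|Z_k-1|\le\sum_{j<k}\varepsilon_j\le\tfrac12. \tag{10}$$

Dividing $\theta^{k+1}(a)=\sigma^k(a)\big(Z_k-g^k(a)-\zeta^k(a)\big)$ by $Z_{k+1}$ and using (3) gives

$$\sigma^{k+1}(a)=\sigma^k(a)\Big[1+\lambda_k\pi^k\big(V^k-Q^k(a)\big)+\xi^k(a)\Big], \tag{11}$$

where

$$\lambda_k=\frac1{Z_kZ_{k+1}}\in\Big[\frac49,4\Big],\qquad \xi^k(a)=\frac{\bar\zeta^k-\zeta^k(a)}{Z_{k+1}},\qquad|\xi^k(a)|\le4\varepsilon_k .$$

We repeat the three steps with (11) in place of (4).

*Step 1.* Let $D$ bound $|Q^\sigma(s,a)-V^\sigma(s)|$ over all policies and pairs. The left side of (6) is now at most $4D\varepsilon_k$. Backward induction gives $V^{k+1}\le V^k+4(T-t)D\varepsilon_k$ on $\mathcal S_t$. Put

$$d_k=4TD\sum_{j\ge k}\varepsilon_j,\qquad\text{so that}\qquad\sum_kd_k=4TD\sum_j(j+1)\varepsilon_j<\infty.$$

Then $V^k+d_k$ is nonincreasing and $d_k\to0$. Hence $V^k\to\bar V$ and $Q^k\to\bar Q$, with the same relation between the limits as before.

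*Step 2.* Set $e^k=V^k+d_k-\bar V\ge0$. At terminal states, (7) holds because $e^k=d_k$. For the inductive step, set

$$m_k=\lambda_k\pi^k(s)\sigma^k(s,a),\qquad u_k=m_k\big(V^k(s)+d_k-\bar Q(s,a)\big),\qquad w_k=m_k\sum_{s'}p(s'|s,a)e^k(s').$$

By (11), the increment of $\sigma^k(s,a)$ is $u_k-w_k$ plus a term of size at most $4\varepsilon_k$. By (1), $0\le w_k\le4\sum_{s'\in\mathcal S_{t+1}}\pi^k(s')e^k(s')$, which is summable. Again $u_k$ has bounded partial sums and is eventually of one sign. So $\sum_k|u_k|<\infty$, and $\sigma^k(s,a)$ converges. The same two cases as before give $m_ke^k(s)\le|u_k|$ for large $k$. Summing over $a$ and using $\lambda_k\ge4/9$ proves (7) at $s$.

*Step 3.* Suppose that a live pair has $\bar V(s)>\bar Q(s,a)$. For some $\delta>0$ and all large $k$, the bracket in (11) is at least

$$1+\delta\pi^k(s)-4\varepsilon_k\ge\big(1+\delta\pi^k(s)\big)(1-4\varepsilon_k)>0.$$

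Over these $k$, the product of the first factors diverges, and the product of the second factors has a positive limit. This contradicts $\sigma^k(s,a)\le1$. Inequality (9) and the converse follow as before, since zero entries also stay zero under (11).

*The corollary.* If the stage costs lie in an interval of length less than $1/(4T)$, then $|Q^\sigma-V^\sigma|<1/4$. Suppose that $\theta^0,\dots,\theta^k$ are positive. By (3) and (10), $|g^k|<1/2$, while $Z_k-\varepsilon_k\ge1-\sum_{j\le k}\varepsilon_j\ge1/2$. Hence $\theta^{k+1}=\sigma^k(Z_k-g^k-\zeta^k)$ is positive. By induction the run is well defined with positive iterates, and the rest of the proof of Corollary 1 is unchanged. ∎
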